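# A unified lower bound for Newton LP methods with barriers of negative curvature

Claude

*Autonomous unpublished manuscript*

We show that the $O(\sqrt m\,L)$ iteration bound for following the central trajectory of a linear program cannot be improved by any barrier that has negative curvature and does not depend on the objective. This class contains the logarithmic barriers of all linear, semidefinite and hyperbolic descriptions of the feasible region, of any size. The lower bound holds in dimension $O(\log m)$, for methods that keep all slacks within a constant factor of their central values. Here the gap is reduced by a factor $2^{\Theta(L)}$, with $\log m\le L\le m/\log^2m$.

*Key words:* Lower bounds, Newton's method, interior-point methods, hyperbolic barriers.

## 1. Introduction

Renegar and Shub [13] derived $O(\sqrt m\,L)$ iteration bounds for several interior methods from one version of Smale's theorem on Newton's method. Their approach leaves two choices open. The first is the norm, which in Smale's theorem is arbitrary. The second is the description of the feasible region. One may repeat inequalities, add redundant ones, or add quadratic and matrix inequalities that round off the corners. Smale's invariants do not change when the barrier is multiplied by a constant, so a large description is not in itself an obstacle. We show that these choices together cannot improve the bound.

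Let $P$ be a polytope with non-empty interior Int. A *barrier* is a $C^3$ function $F:\mathrm{Int}\to\mathbb R$ that has positive definite Hessian and tends to infinity at the boundary. Define
$$\Gamma(x,y):=DF(x)(y-x).$$
We say that $F$ has *negative curvature* if $x\mapsto\Gamma(x,y)$ is concave for every $y\in P$. This is the affine form of a notion of Nesterov and Tunçel [12].

For example, let $M(x)$ be an affine symmetric $N\times N$ matrix describing $P$ by $M(x)\succeq0$, with $M(x)\succ0$ on Int. For $F=-\ln\det M$ we have $\Gamma(x,y)=N-\operatorname{tr}M(x)^{-1}M(y)$, which is concave in $x$. Güler [5] proved the property for the logarithmic barrier of every hyperbolic polynomial. It is preserved by positive combinations and by adding convex quadratics. We assume neither self-concordance nor a bound on the barrier parameter.

The *central trajectory* of an affine objective $c$ consists of the minimizers $\xi(t)$ of $c+tF$, $t>0$. The *gap* of $x$ is $c(x)-\min_Pc$. A polygonal curve $x(\theta)$ *$K$-follows* the trajectory if there is a continuous function $t(\theta)$ such that
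$$K^{-1}\ell(\xi(t(\theta)))\le \ell(x(\theta))\le K\,\ell(\xi(t(\theta)))$$
for all $\theta$ and all affine $\ell$ that are non-negative on $P$.

**Theorem 1.** *Fix $K\ge2$. Let $m$ be sufficiently large, and let $L$ be an integer with $\log m\le L\le m/\log^2m$. There are a polytope $P$ of dimension $O(\log m)$, defined by at most $m$ inequalities, and a list of $O(m)$ objectives, with the following property.*

*For every barrier $F$ of negative curvature for $P$, there is an objective in the list whose central trajectory has a portion on which the gap falls from $2^{13L}$ to $1$, and every polygonal curve that $K$-follows this portion has $\Omega(\sqrt m\,L)$ segments.*

*All coefficients are rationals of $O(L\log m)$ bits. The implied constants depend only on $K$.*

In Section 2 we construct $P$. In Section 3 we state an estimate valid for every barrier of negative curvature, and prove it in the principal case. The other case is treated in Section 4. In Section 5 we deduce the theorem.

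In Section 6 we show that Newton steps certified as in [13], in any norms, $2$-follow the trajectory. The lower bound therefore applies to the barrier method, the method of centers and the primal–dual method alike.

Deza, Nematollahi and Terlaky [4] introduced the idea of pushing the trajectory along the edges of a Klee–Minty cube with redundant inequalities. In this way Nematollahi and Terlaky [8] obtained $\Omega(\sqrt{m/\log^3m})$ sharp turns. Mut and Terlaky [7] obtained $m^{1/2-\epsilon}$ predictor–corrector iterations for a constant reduction of $t$. These bounds concern one badly chosen description of the polytope.

Allamigeon et al. [1] proved a lower bound exponential in the dimension. Allamigeon, Gaubert and Vandame [2] and Zong, Lee and Yue [14] proved such bounds for general self-concordant barriers. In these examples $L$ is exponential too, so they do not address the factor $\sqrt m$. Our neighborhoods are modelled on those of [2]. Nesterov and Todd [11] gave a lower bound for primal–dual steps that are short in the Hessian norm.

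Some hypothesis on $F$ is necessary. With the universal barrier [9] or the barrier of Lee and Sidford [6], our programs need only $L\log^{O(1)}m$ steps. Thus insisting on negative curvature can cost a factor exponential in the dimension.

The order of the quantifiers is also necessary. Once $c$ is known, the portion can be made arbitrarily close to a segment, by adding to $F$ a large multiple of the squared distance to a suitable line through an optimal solution. We make no claim about methods that leave our neighborhoods. Our $L$ measures accuracy rather than total input length.

Negative curvature enters only through the following two lemmas, which are proved in Appendix A. The first is the known long-step Hessian estimate [5, 10, 12].

**Lemma 2.** *If $a\in\mathrm{Int}$, $0<\vartheta\le1$ and $x\in\vartheta a+(1-\vartheta)P$, then $D^2F(x)\preceq\vartheta^{-2}D^2F(a)$.*

**Lemma 3.** *Let $a,x\in\mathrm{Int}$, $x'\in P$, $0<\vartheta\le1$ and $x+u\in\vartheta a+(1-\vartheta)P$. Assume that $\Gamma(x,x')$, $\Gamma(x+u,x)$ and $-\Gamma(x+u,x')$ are at most $\nu$. Then for $0<\mu<1$,*
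$$\Gamma(x,x')\le DF(x+\mu u)(x'-x)+\vartheta^{-2}D^2F(a)[u,u]+3\mu\nu.$$

We write $\log$ for the binary logarithm and $e_i$ for the standard basis vectors. Outside Section 6, $\|\ \|$ is the Euclidean norm or its operator norm.

## 2. The polytope

Let $A:=40+\lceil2\log K\rceil$, and let $d$ be an integer with $2\le d\le L$. Put
$$D:=A+2+2d,\quad n:=2D+2,\quad \Lambda:=2^{C_0L},\quad \varepsilon:=\Lambda^{-25},\quad T:=\Lambda^{30},\quad H:=T^4 .$$
In the estimates below, implied constants do not depend on the integer $C_0$. We take $C_0$ so large, in terms of $K$, that $\Lambda$ dominates every quantity $2^{O(L)}$ that occurs.

We begin with a system of inequalities
$$y_a\ge f_a(z,y_1,\dots,y_{a-1}),\qquad a=1,\dots,D.$$
Consider the tangents $2\cdot64^kz-64^{2k}$, $0\le k\le L$, to the parabola $z^2$. Let $f_{A+1}$ be the maximum of $0$, $-z$ and the tangents with $k$ even. Let $f_{A+2}$ be the maximum of $0$ and the tangents with $k$ odd. For $1\le i\le d$ write
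$$r:=y_{A+1}+y_{A+2},\quad v_0:=y_{A+1}-y_{A+2},\quad g_i:=y_{A+2+d+i},\quad v_i:=2g_i-r,$$
and let $f_{A+2+d+i}:=|v_{i-1}|$. All other $f_a$ are zero. Every $f_a$ is non-negative, and is a maximum of affine functions with coefficients $2^{O(L)}$.

When all these inequalities are tight, $v_0/r$ swings once each time $z$ is divided by $64$. Each $g_i$ then doubles the number of swings. This folding is familiar from Klee–Minty cubes and from Ben-Tal and Nemirovski [3]. Our task is to embed many copies of the system so that no barrier can smooth out all of them.

For $j\in\{1,2\}$ let $j':=3-j$. A *port* on side $j$ is a triple $(b,e,\zeta)$ of one of two kinds:

- the *main port*, with $b=0$, $e=e_{j'}$ and $\zeta=\Lambda^{-9}$;
- the *thin ports*, with $b=\frac12e_{j'}\pm\frac14e_i$, $e=\mp e_i$ and $\zeta=\Lambda^{-4}$, for $i\neq j$.

Each port has affine coordinates $(s,z,p_1,q_1,\dots,p_D,q_D)$ on $\mathbb R^n$. Here
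$$s:=x_j/\varepsilon-2b^{\mathrm T}x+\|b\|^2,\qquad z:=e^{\mathrm T}(x-b)/\zeta,$$
and the $p_a,q_a$ are the remaining $n-2$ coordinates of $T^3(x-b)$, in any order.

Each port also has a binary tree, whose root has depth $1$. For a main port it is the complete tree with leaves at depth $D+1$. For a thin port it is one path from the root to depth $D+1$, together with the siblings of the nodes on that path. A *branch* is a path $\alpha_1,\dots,\alpha_{D+1}$ from the root.

Put $s_{\rm root}:=s$. For an internal node $\alpha$ of depth $a$, with children $\alpha\pm$, put
$$y_\alpha:=Hs_\alpha+2q_a,\qquad s_{\alpha\pm}:=Hs_\alpha-q_a\pm p_a .$$

The polytope $P$ is defined by $\|x\|_\infty\le1$ and the following inequalities, for every port.

- At each leaf $\alpha$ we require $Hs_\alpha\ge0$.
- At each internal node $\alpha$, with ancestors $\alpha_1,\dots,\alpha_{a-1}$, we require $y_\alpha\ge f_a(z,y_{\alpha_1},\dots,y_{\alpha_{a-1}})$.

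These amount to $O(4^d+dL)$ linear inequalities. For $m$ and $L$ as in Theorem 1, we may therefore choose $d$ with $2^d=\Theta(\sqrt m)$ so that there are at most $m$. The coefficients have $O(D\log H)$ bits. Since
$$3Hs_\alpha=y_\alpha+s_{\alpha+}+s_{\alpha-},\tag{2.1}$$
every $s_\alpha$ is non-negative on $P$.

Let $\alpha=\alpha_a$ be a node with ancestors $\alpha_1,\dots,\alpha_{a-1}$. For $i<a$, write $y_i:=y_{\alpha_i}$, and let $\sigma_i$ be the function $s$ of the sibling of $\alpha_{i+1}$. The *local coordinates* at $\alpha$ are
$$z,\qquad y_i,\sigma_i\ \ (i<a),\qquad h:=Hs_\alpha,\qquad p_i,q_i\ \ (i\ge a).$$
By (2.1) they form an affine coordinate system. Let $\partial_z$ and $\partial_\alpha$ be the coordinate vectors of $z$ and $h$. The *outer slacks* at $\alpha$ are the numbers $y_i-f_i$ and $\sigma_i$ for $i<a$, together with $z$ if the port is a main port.

**Lemma 4.** *Let $\alpha$ be a node of depth $a$.*

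(a) *Let $\rho\ge1$. Assume that $h\ge\Lambda\rho$, and that $z$, $y_i$ $(i<a)$ and $p_i,q_i$ $(i\ge a)$ are at most $\rho$ in absolute value. Then all inequalities at or below $\alpha$ have slack at least $1$.*

(b) *Assume that the outer slacks are at least $\Lambda^{-11}$, that $|z|\le1/(20\zeta)$ and $0\le h\le H$, and that the other local coordinates are at most $T^2$ in absolute value. Then all inequalities of $P$ not at or below $\alpha$ have slack at least $\Lambda^{-11}$.*

**Proof.** (a) This is clear for a leaf. Otherwise $y_\alpha$ and $s_{\alpha\pm}$ lie in $[h/2,2h]$, while $f_a\le h/4$. So the inequalities at $\alpha$ have slack at least $1$, and both children satisfy the hypothesis with $2h$ in place of $\rho$.

In particular, taking $\rho=2T^3$, all inequalities of a port have slack at least $1$ when $\|x\|_\infty\le1$ and $s\ge\frac1{32}$.

(b) Applying (2.1) up the tree gives $0\le s_{\alpha_i}\le1$ for $i\le a$, and $|p_i|,|q_i|\le T^2$ for all $i$. Since $H\sigma_i\ge\Lambda T^2$, part (a) applies to each sibling. Moreover $x_j=O(\varepsilon)$ and $\|x-b\|\le\frac1{16}$, so $\|x\|_\infty\le\frac78$.

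Base points on one side are at least $\frac14$ apart. Hence for each other port on side $j$, the value of $s$ exceeds ours by at least $(\frac3{16})^2-(\frac1{16})^2=\frac1{32}$. Finally $x_{j'}\ge\Lambda^{-20}$, so all ports on side $j'$ have $s\ge1$. $\square$

The observation following (a) shows that $P$ contains
$$S:=\{x;\ \|x\|_\infty\le1,\ x_1\ge3\varepsilon,\ x_2\ge3\varepsilon\}.$$

Call a point *safe* if all inequalities of $P$ have slack at least $\Lambda^{-11}$ there. Points of $S$ with $\|x\|_\infty\le\frac78$ are safe. Call a point *regular at $\alpha$* if it is safe, its outer slacks are at least $\Lambda^{-10}$, and its local coordinates are at most $\Lambda$ in absolute value. By (2.1), it is then regular at every ancestor of $\alpha$.

## 3. The main ports

Fix a barrier $F$ of negative curvature. Let $o:=\frac12(e_1+e_2)$. Scaling $F$ only reparametrizes the trajectories, so we assume
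$$\|DF(o)\|+\|D^2F(o)\|=1 .$$

We first need a crude bound. Let $R(x):=F(x)-F(o)-DF(o)(x-o)$. If $x\in\vartheta o+(1-\vartheta)P$, then integrating Lemma 2 along the segment from $o$ to $x$ gives
$$0\le R(x)\le4n\|D^2F(o)\|\ln(1/\vartheta).\tag{3.1}$$
The slacks at $o$ are at most $H^{O(D)}$. Hence (3.1) holds with $\ln(1/\vartheta)=O(n\log\Lambda)$ at every safe point $x$, and at the midpoint of $x$ and any $x'\in P$. By convexity $\frac12\Gamma(x,x')\le F(\frac12(x+x'))-F(x)$. Thus
$$\Gamma(x,x')\le\Lambda\qquad\text{for $x$ safe and }x'\in P.\tag{3.2}$$

The following estimate says that along some branch the barrier pushes $z$ upward with strength $W$, while its influence at depth $a$ is only $O(2^{-a}W)$.

**Proposition 5.** *There are a branch $\alpha_1,\dots,\alpha_{D+1}$ and a number $W\ge\Lambda^{-7}$ with the following property. Let $1\le a\le D$. Let $x,x'$ be regular at $\alpha_{D+1}$ and have the same $y_i,\sigma_i$ for $i<a$. Assume either that $z'=z$, or that $a\le A+1$ and $z'\ge z$. Then*
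$$\Gamma(x,x')\le W\Big(200\cdot2^{-a}-\frac{z'-z}{1+|z|}\Big).$$

Define
$$o^*:=\Lambda^{-9}(e_1+e_2),\qquad w^*:=\Lambda^{-18}\max_{i=1,2}D^2F(o^*)[e_i,e_i].$$
In this section we prove the proposition when $w^*\ge\Lambda^{-6}$. Let $j'$ attain the maximum. We use the main port on side $j$, and put $W:=w^*/10$.

For a node $\alpha$ of depth $a$, let $o_\alpha$ be the point with all outer slacks equal to $1$, with $h=H$, and with $p_i=q_i=0$ for $i\ge a$. Its coordinates $y_i$ are $2^{O(L)}$, and it is safe by Lemma 4. Siblings have the same point $o_\alpha$. Define the *weight*
$$w_\alpha:=H^2D^2F(o_\alpha)[\partial_\alpha,\partial_\alpha].$$

At the root, $o_\alpha=\varepsilon e_j+\zeta e_{j'}$ and $H\partial_\alpha=\varepsilon e_j$. For $\vartheta=\varepsilon/(2\zeta)$, the point $(o_\alpha-\vartheta o^*)/(1-\vartheta)$ has $s\ge\frac1{32}$ for every port, and so lies in $P$. Lemma 2 gives
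$$w_{\rm root}\le4w^*=40W.\tag{3.3}$$

We claim first that weights bound first derivatives. Let $x,x'$ be regular at $\alpha$ with the same $y_i,\sigma_i$ for $i<a$, and assume that $z'=z$ or $a\le A+1$. Then
$$\Gamma(x,x')\le(1+3/T)w_\alpha+(z'-z)\,DF(x+T\partial_\alpha)\partial_z+O(\Lambda^{-17}).\tag{3.4}$$

To prove this, let $u:=T^2\partial_\alpha$ and $\vartheta:=(T^2-T)/H$. Consider the points
$$x+T\partial_\alpha,\qquad x+u,\qquad \frac{x+u-\vartheta o_\alpha}{1-\vartheta},\qquad x+u+\Lambda^{-12}(x+u-x').$$
Each has $T\le h\le H$, other local coordinates $O(\Lambda)$, and outer slacks at least $\Lambda^{-11}$. For the last point we use that $f_i=0$ for $i\le A$. By Lemma 4 all four are safe. By (3.2), Lemma 3 applies with reference point $o_\alpha$, with $\nu=\Lambda^{13}$ and with $\mu=1/T$. It gives
$$\Gamma(x,x')\le DF(x+T\partial_\alpha)(x'-x)+(1-1/T)^{-2}w_\alpha+3\Lambda^{13}/T .$$
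Write $x'-x=(z'-z)\partial_z+v$. The vector $v$ has components only in $h$ and in $p_i,q_i$ $(i\ge a)$, each at most $2\Lambda$ in absolute value. Lemma 4, with $\rho=3T/\Lambda^2$, shows that $x+T\partial_\alpha+T\Lambda^{-3}v\in P$. By (3.2), $DF(x+T\partial_\alpha)v\le\Lambda^4/T$. This proves (3.4).

We claim next that a node must share its weight between its children:
$$w_{\alpha+}+w_{\alpha-}\le(1+O(1/T))\,w_\alpha+O(\Lambda^{-17}).\tag{3.5}$$

Let $x:=o_{\alpha+}=o_{\alpha-}$ and $k_\pm:=H\partial_{\alpha\pm}$. By Lemma 4(b) at $\alpha$ and Lemma 4(a) at its children, the point $x+\tau_+k_++\tau_-k_-$ is safe whenever $-1+1/T\le\tau_\pm\le2T$. Lemma 2, applied on the line through $x$ in direction $k_\pm$, gives for $0\le\tau\le T$
$$D^2F(x+\tau k_\pm)[k_\pm,k_\pm]\ge\Big(\frac{1-1/T}{1+\tau}\Big)^2w_{\alpha\pm}.$$
Also $DF(x+Tk_\pm)k_\pm\le\Lambda/T$ by (3.2). Integrating over $\tau$,
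$$-DF(x)k_\pm\ge(1-3/T)w_{\alpha\pm}-\Lambda/T.$$
Now apply (3.4) at $\alpha$ with $x':=x-(1-1/T)(k_++k_-)$. This proves (3.5).

Choose the branch by always passing to the child of smaller weight. By (3.3) and (3.5),
$$w_{\alpha_a}\le160\cdot2^{-a}W+O(\Lambda^{-17}).\tag{3.6}$$

It remains to bound the middle term of (3.4) when $a\le A+1$. Let $x_\tau:=x+T\partial_\alpha+\tau\partial_z$ and $\tau_1:=1/(50\zeta)$. By Lemma 4, $x_\tau$ is safe for $0\le\tau\le2\tau_1$. Hence $DF(x_{\tau_1})\partial_z\le\Lambda/\tau_1=50\Lambda^{-8}$.

For $\vartheta:=1/(2(1+z+\tau))$, the point $(o^*-\vartheta x_\tau)/(1-\vartheta)$ has its first two coordinates at least $\zeta/2$, and lies in $S$. Since $\partial_z=\zeta e_{j'}$, Lemma 2 gives $D^2F(x_\tau)[\partial_z,\partial_z]\ge\vartheta^2w^*$. Integrating over $[0,\tau_1]$, and using $0<z\le\Lambda$,
$$-DF(x+T\partial_\alpha)\partial_z\ge\frac{w^*}{8(1+z)}-50\Lambda^{-8}\ge\frac W{1+z}.$$
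With (3.4) and (3.6), this proves the proposition in the present case.

## 4. The thin ports

In this section we assume $w^*<\Lambda^{-6}$, and prove Proposition 5 with $W:=\Lambda^{-5}$.

For a thin port on side $j$, define
$$\hat b:=b+\Lambda^{-16}e_j,\qquad J:=F(\hat b)-F(\hat b+\tfrac1{20}e).$$
Let $J^*$ be the largest $J$ over all thin ports. We claim that $J^*\ge\Lambda^{-1}$.

Fix $i$, choose a side $j\ne i$, and let $J_\pm$ belong to the two ports with these indices. Each point $x=\frac12e_{j'}+\Lambda^{-16}e_j+\tau e_i$ with $|\tau|\le\frac14$ satisfies $o\in\frac14x+\frac34S$. So $D^2F(x)\succeq\frac1{16}D^2F(o)$ by Lemma 2, and integration gives
$$J_++J_-\ge\tfrac1{800}D^2F(o)[e_i,e_i].$$
Hence $\|D^2F(o)\|=O(nJ^*)$. By (3.1),
$$J_\pm\ge\pm\tfrac1{20}DF(o)e_i-O(n^2\log\Lambda)\|D^2F(o)\|.$$
Thus $\|DF(o)\|=O(n^4\log\Lambda)J^*$. The claim follows from our normalization.

Take a port attaining $J^*$, and a branch of its tree. Let $x,x'$ be regular at $\alpha_{D+1}$ with $z'\ge z$. Both points are within $O(\Lambda^{-3})$ of $b$, and $x_j,x_j'=O(\varepsilon)$.

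Put $u:=\Lambda^{-9}e_j$. Then $x+u$ is safe and lies in $\frac1{10}o^*+\frac9{10}S$. Also $2(x+u)-x'\in S$. By (3.2), Lemma 3 applies with $\nu=\Lambda$ and $\mu=\Lambda^{-7}$. Writing $\hat x:=x+\Lambda^{-16}e_j$, we obtain
$$\Gamma(x,x')\le DF(\hat x)(x'-x)+100w^*+3\Lambda^{-6}.\tag{4.1}$$

Consider any point $y$ with $y_j\ge\frac12\Lambda^{-16}$, $y_{j'}\ge\frac18$ and $\|y\|_\infty\le\frac78$. From (3.2) and $S\subseteq P$,
$$|DF(y)v|=O(\Lambda\|v\|_\infty+\Lambda^{17}|v_j|).\tag{4.2}$$
Consequently $F(\hat x)-F(\hat x+\frac1{20}e)\ge J^*-O(\Lambda^{-2})$. By convexity, $DF(\hat x)e\le-\Lambda^{-1}$.

Finally, $x'-x=(z'-z)\Lambda^{-4}e+v$ with $\|v\|_\infty=O(\varepsilon)$. By (4.1) and (4.2),
$$\Gamma(x,x')\le-\Lambda^{-5}(z'-z)+O(\Lambda^{-6}).$$
The error term is at most $2^{-D}W$, so the proof of Proposition 5 is complete.

## 5. The central trajectory

In this section we prove Theorem 1. The list has one objective for each branch, and hence $O(m)$ members. In the local coordinates at $\alpha_{D+1}$, it is
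$$c:=h+\sum_{a=1}^D\sigma_a+\sum_{a:\,f_a\equiv0}y_a+3r+\sum_{i=1}^dc_ig_i,\qquad c_i:=4^{-i}\big(2-(\tfrac34)^{d-i}\big).$$
Downward induction gives $\sum_{k>i}2^{k-i}c_k=2\cdot4^{-i}(1-(\frac34)^{d-i})$ for $0\le i\le d$. Hence
$$c_i-\sum_{k>i}2^{k-i}c_k=4^{-i}(\tfrac34)^{d-i},\qquad \sum_{k\ge1}2^kc_k\le2.\tag{5.1}$$

Take the branch given by Proposition 5. Let $E\supseteq P$ be the set where $h$ and all outer slacks are non-negative. There is a vector $\pi$, with local coordinates $2^{O(L)}$ and $z$-coordinate $1$, such that adding $\theta\pi$ raises $h$ and all outer slacks by at least $\theta$, for every $\theta\ge0$. To obtain it, choose its $y$-coordinates one after another.

By Lemma 4(b), adding $\Lambda^{-9}\pi$ to any point of $E$ with coordinates $2^{O(L)}$ gives a regular point. Applying this to the local origin shows that $0\le\min_Pc\le1$.

Let $x$ minimize $\lambda c+F$, where $\lambda\ge0$, and assume that its gap is at most $2^{13L}$. Its local coordinates are then $2^{O(L)}$. Let $x'\in E$ have coordinates $2^{O(L)}$ and agree with $x$ in $y_i,\sigma_i$ for $i<a$. Assume that $z'=z$, or that $a\le A+1$ and $z'\ge z$. We claim that
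$$\lambda\big(c(x)-c(x')-\Lambda^{-1}\big)+W\frac{z'-z}{2+|z|+|z'|}\le2^{9-a}W.\tag{5.2}$$

Indeed, the points $\bar x:=\frac12(x+x')+\Lambda^{-9}\pi$ and $x'':=x'+\Lambda^{-9}\pi$ are regular. By convexity, the derivative of $\lambda c+F$ at $\bar x$ is non-negative in the direction
$$\bar x-x=(x''-\bar x)+\Lambda^{-9}\pi.$$
Proposition 5 bounds $\Gamma(\bar x,x'')$. Since $\bar x+\pi\in P$, (3.2) gives $\Lambda^{-9}DF(\bar x)\pi\le\Lambda^{-8}\le2^{-D}W$. Combining these gives (5.2).

We use (5.2) three times. Write $Z:=\max\{z,1\}$.

First take $a=A+1$ and $z'=2Z$. Let $x'$ have $h=0$, and $y_i=f_i$, $\sigma_i=0$ for $i\ge a$. At $x'$ we have $g_i\le r\le2z'^2$, so $c(x')-c(x)\le8z'^2=32Z^2$. The fraction in (5.2) is at least $\frac15$. Therefore
$$W\le2^9\lambda Z^2.\tag{5.3}$$
In particular $\lambda\neq0$. So the minimizer of $F$ has gap greater than $2^{13L}$, and the portion named in Theorem 1 exists. On that portion, (5.2) and (5.3) give
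$$c(x)-c(x')\le2^{19-a}Z^2\tag{5.4}$$
for every $a$ and $x'$ allowed in (5.2).

Second, take $a=1$ and $z'=Z$, with $h=0$, $y_i=f_i$ and $\sigma_i=0$ for all $i$. Then (5.4) gives $c(x)\le2^{19}Z^2$. Hence $z\ge64^L$ at the start of the portion. At its end, $3(2z-1)\le c\le2$, so $z\le1$. The portion therefore contains non-overlapping arcs, one for each $0\le k<L$, on which $z$ goes from $64^{k+1}$ to $64^k$ while staying between these values. We call them *sweeps*.

Third, let $x$ lie on a sweep. Form $x'$ by lowering one variable $y_a$ by its slack $\Delta=y_a-f_a$, and resetting the later $y_i$ so that their slacks are unchanged.

- If $a$ is $A+1$ or $A+2$, then $g_k$ changes by at most $2^k\Delta$. By (5.1), $c$ falls by at least $\Delta$.
- If $y_a=g_i$, then $g_k$ changes by at most $2^{k-i}\Delta$ for $k>i$. By (5.1), $c$ falls by at least $4^{-i}(\frac34)^{d-i}\Delta$.

Put $\eta:=2^{19-A}\le2^{-21}K^{-2}$. Then (5.4) gives
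$$0\le y_a-f_a\le\eta z^2\quad(a=A+1,A+2),\qquad 0\le g_i-|v_{i-1}|\le\eta(\tfrac23)^{d-i}z^2.\tag{5.5}$$

Now we count oscillations on one sweep. There $z^2/64\le r\le3z^2$. Define $\tau_i:=\min\{1,v_i/r\}\in[-1,1]$. By (5.5),
$$0\le\tau_i-(2|\tau_{i-1}|-1)\le\eta_i:=128\eta(\tfrac23)^{d-i},\qquad\sum_i\eta_i\le\tfrac14 .$$
At each end of the sweep, one of $f_{A+1},f_{A+2}$ equals $z^2$ and the other is at most $z^2/32$. Their roles are exchanged at the two ends. Thus $\tau_0$ changes by at least $\frac74$.

We claim that the sweep can be cut into $2^i$ consecutive arcs, possibly degenerate, on which the absolute net changes of $\tau_i$ sum to at least
$$2^i(\tfrac74-\eta_1-\dots-\eta_i).$$
Given such arcs for $i-1$, cut each at a zero of $\tau_{i-1}$ if its end values have opposite signs, and at an endpoint otherwise. On each new arc, the absolute net change of $\tau_i$ is at least twice that of $\tau_{i-1}$, less $\eta_i$. The claim follows by induction.

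For $i=d-1$ the average change is at least $\frac32$, and no change exceeds $2$. So on at least one third of the arcs, $\tau_{d-1}$ changes by $\frac54$ or more. On such an arc, $|\tau_{d-1}|\ge\frac14$ at both ends, and $\tau_{d-1}=0$ at some point between. By (5.5),
$$g_d\ge2^{-8}64^{2k}\ \text{ at both ends},\qquad g_d\le2^{12}\eta\,64^{2k}\ \text{ at that point}.$$
The ratio of these bounds exceeds $K^2$.

Finally, let $x(\theta)$ be a polygonal curve that $K$-follows the portion. Consider the first times at which $t(\theta)$ reaches the parameters of these three points. The function $g_d$ is affine and non-negative on $P$, so $g_d(x(\theta))$ is smaller at the middle time than at the other two. Hence the curve has a vertex strictly between the outer two times. Different arcs give different vertices. There are therefore at least
$$\tfrac13\,2^{d-1}L=\Omega(\sqrt m\,L)$$
vertices, and Theorem 1 is proved. $\square$

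The bound is attained by the ordinary logarithmic barrier of our inequalities. For that barrier $\|D^2F(o)\|\ge1$ before normalization, and the gap is at most $mt$. With (5.3), this shows that $1/m\le t\le2^{O(L)}$ on the portion. The barrier method of [13] thus covers it in $O(\sqrt m\,L)$ steps.

## 6. Newton steps in arbitrary norms

We recall the part of [13, Theorem 2] that we need. Let $f$ be analytic on an open subset $\mathcal U$ of a Banach space, and put
$$\beta:=\|Df(\xi)^{-1}f(\xi)\|,\qquad\gamma:=\sup_{k\ge2}\Big\|\frac1{k!}Df(\xi)^{-1}D^kf(\xi)\Big\|^{1/(k-1)}.$$
Assume that
$$\beta\le\tfrac12\delta\le1/(40\gamma),\qquad B(\xi,4\delta)\subseteq\mathcal U,\qquad\|\bar\xi-\xi\|\le\delta.\tag{6.1}$$
Then $f$ has a zero $\xi'$ within $\frac32\beta$ of $\xi$, and the Newton iterate of $\bar\xi$ is within $\frac78\delta$ of $\xi'$.

Consider any family of analytic systems $f_\kappa=0$, in $x$ and possibly other variables, on domains in which $x\in\mathrm{Int}$. Assume that $f_\kappa$ has a unique zero, whose $x$-part is $\xi(t(\kappa))$ for a continuous function $t$. The three LP methods of [13] have this form.

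Call an update from $\kappa$ to $\kappa'$, followed by one Newton step, *certified* if (6.1) holds for $f_{\kappa''}$ whenever $\kappa''$ lies in the closed interval between them. Here $\xi$ is the zero of $f_\kappa$ and $\bar\xi$ is the current iterate. The norm and $\delta$ may be chosen anew for each $\kappa''$.

**Corollary 6.** *Take $K=2$ in Theorem 1. For every barrier of negative curvature, and the objective that the theorem provides, every such method needs $\Omega(\sqrt m\,L)$ certified updates to cover the portion from gap $2^{13L}$ to gap $1$.*

**Proof.** Let $\ell$ be affine and non-negative on $P$. It is non-negative on $B(\xi,4\delta)$, so
$$|\ell(w)-\ell(\xi)|\le\ell(\xi)\|w-\xi\|/(4\delta)\quad\text{for all }w.$$
Hence $\ell$ is within $\frac3{16}\ell(\xi)$ of $\ell(\xi)$ at all intermediate zeros. It is within $\frac{13}{32}\ell(\xi)$ of $\ell(\xi)$ on the segment joining the two iterates. These values differ by a factor of at most $2$. So the polygonal curve through the iterates $2$-follows the trajectory. $\square$

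## Appendix A

**Proof of Lemma 2.** Concavity of $\Gamma(\cdot,y)$ means that
$$D^3F(x)[y-x,u,u]\le2D^2F(x)[u,u]\quad\text{for all }u.$$
For $x_\vartheta:=y+\vartheta(a-y)$, this gives
$$\frac{d}{d\vartheta}\Big(\vartheta^2D^2F(x_\vartheta)[u,u]\Big)=\vartheta\Big(2D^2F(x_\vartheta)[u,u]-D^3F(x_\vartheta)[y-x_\vartheta,u,u]\Big)\ge0 .$$
Now compare with $\vartheta=1$. $\square$

**Proof of Lemma 3.** By concavity,
$$\Gamma(x+\mu u,x')\ge(1-\mu)\Gamma(x,x')+\mu\Gamma(x+u,x')\ge\Gamma(x,x')-2\mu\nu.$$
The left side equals $DF(x+\mu u)(x'-x)-\mu DF(x+\mu u)u$.

Let $w:=\vartheta^{-2}D^2F(a)[u,u]$. For $0<\tau\le1$ we have $x+\tau u\in\tau\vartheta a+(1-\tau\vartheta)P$. So $D^2F(x+\tau u)[u,u]\le w/\tau^2$ by Lemma 2. Integrating from $\mu$ to $1$,
$$-DF(x+\mu u)u\le w/\mu+\Gamma(x+u,x)\le w/\mu+\nu .$$
The two displays give the lemma. $\square$
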